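# An Alternative Theorem with Operator Weights and Optimality Conditions for Nonconvex Set-Valued Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang's alternative theorem for nearly semiconvexlike set-valued maps combines two values of the map with scalar weights $\alpha$ and $1-\alpha$. Under the same interior assumption, we replace these weights by any admissible pair $A,B$ of continuous linear operators compatible with the ordering cone. The sum $A+B$ need not be the identity. Admissible pairs include all commuting operators with dense ranges on an arbitrary linear topological space, and all pairs of invertible matrices, commuting or not. The closed cone generated by the image need not be convex, and the multiplier can be chosen as an eigenvector of the adjoint of $A+B$. We determine exactly which commuting pairs have the underlying separation property, and show that invertibility alone is insufficient in Hilbert space. Fritz John conditions for weak efficiency follow, as do Kuhn–Tucker conditions under a constraint qualification.

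**Key words.** Set-valued maps, Operator weights, Theorems of the alternative, Optimality conditions.

## 1. INTRODUCTION

Multiplier rules in vector optimization are commonly derived from an alternative theorem, and much work has gone into weakening the convexity that such a theorem requires. Illés and Kassay [2] treated convexlike functions with inequality and equality constraints. Huang [1] extended their theorem to nearly semiconvexlike set-valued maps $F$ for which $F(D)+Y_+$ has an interior point. Yang, Yang and Chen [3] allowed a rescaling of the values. Yang, Li and Wang [4] required only that $\operatorname{cl}\operatorname{cone}(F(D)+Y_+)$ be convex, for ordering cones with nonempty interior. Sach [5] introduced ic-cone-convexlike maps, for which the ordering cone may have empty interior. Each of the conditions in [1, 3, 4, 5] forces $\operatorname{cl}\operatorname{cone}(F(D)+Y_+)$ to be convex.

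For inequality systems, Flores-Bazán, Hadjisavvas and Vera [6] and Ruiz Galán [7] gave conditions equivalent to the alternative. These involve combinations of arbitrarily many values, whereas the condition in [1] involves two. García-Castaño and Melguizo-Padial [8] treated nonconvex problems by using processes as multipliers. Outside optimization, Fechner and Páles [9] studied sets that are stable under $(x,y)\mapsto Tx+(I-T)y$ for an endomorphism $T$.

We keep the two-point condition, the interior assumption and the linear multipliers of [1], but let the weights be operators $A,B$. Theorems 3.1 and 4.1 below contain the theorems with the same numbers in [1] as the case $A=\alpha I$, $B=(1-\alpha)I$. They also apply when the closed cone generated by $F(D)+Y_+$ is not convex (Example 4.1). The usual proof, which separates the origin from the convex interior of the image, is then unavailable. We use an exact cancellation among long products of $A$ and $B$ instead.

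We also examine how far the hypotheses can be relaxed. Theorem 3.2 gives the exact condition on commuting weights. Theorem 3.3 shows that, for bounded maps satisfying a regularity condition, our convexity hypothesis is necessary for the existence of a multiplier, up to an arbitrarily small shift of the map.

Section 2 contains the definitions and the classical tools. Section 3 proves the alternative theorem and discusses its sharpness. Section 4 derives the optimality conditions.

## 2. DEFINITIONS AND PRELIMINARIES

All linear topological spaces are real, and local convexity is not assumed. We write $O$ for the origin, $Y^*$ for the dual of $Y$, and $L(Y)$ for the algebra of continuous linear operators on $Y$. Ordering cones are convex and contain $O$, and $Y_+^*$ is the dual cone of $Y_+$. An inequality involving sets, such as $\langle M,y^*\rangle\ge0$, is meant for all their elements. Set-valued maps have nonempty values and are defined on a nonempty set $D$. We put $F(D)=\bigcup_{x\in D}F(x)$.

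**DEFINITION 2.1.** Let $A,B\in L(Y)$. A set $M\subset Y$ is *$(A,B)$-convex* if $AM+BM\subset M$. The pair $(A,B)$ has the *separation property* if, for every $(A,B)$-convex set $M$ with $\operatorname{int}M\neq\emptyset$ and $O\notin M$, there is $y^*\in Y^*\setminus\{O\}$ with $\langle M,y^*\rangle\ge0$.

For $B=I-A$, this notion of convexity is the one in [9].

Let $W_n$ be the set of the $2^n$ words of length $n$ in the letters $A,B$. A word also denotes the corresponding product of operators, and the empty word denotes $I$. Different words count as different elements of $W_n$ even when their products agree. If $M$ is $(A,B)$-convex, induction on $n$ gives
$$\sum_{w\in W_n}w\,m_w\in M\quad\text{whenever all }m_w\in M.\tag{2.1}$$

**DEFINITION 2.2.** A pair $A,B\in L(Y)$ is *admissible* if there are a commutative subalgebra $\mathcal C\subset L(Y)$ containing $I$, and operators $E_1=I,E_2,\dots,E_d\in L(Y)$ commuting with every member of $\mathcal C$, such that:

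(a) $\mathcal R=\mathcal CE_1+\dots+\mathcal CE_d$ is closed under multiplication and contains $A$ and $B$;

(b) some $c\in\mathcal C$ with dense range satisfies $c=AA'=BB'$ for suitable $A',B'\in\mathcal R$.

**Remark 2.1.** The following pairs are admissible.

(1) Commuting operators with dense ranges. Let $\mathcal R=\mathcal C$ be generated by $I,A,B$, and take $c=AB$.

(2) Pairs of $k\times k$ matrices acting on $Y=X^k$, if all their entries are mutually commuting members of $L(X)$ and both determinants have dense range. Let $\mathcal R$ consist of all matrices over the unital algebra generated by the entries, let $\mathcal C$ be its scalar matrices, and take $c=(\det A)(\det B)I$. In particular, any two invertible real matrices form an admissible pair.

(3) Direct sums of two admissible pairs. Take the products of the algebras and $c=(c_1,c_2)$.

**LEMMA 2.1** (see [10, Chapter 3]). *Let $M\subset Y$ and $y_0\in\operatorname{int}M$.*

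*(i) If $O\notin\operatorname{int}\operatorname{conv}M$, there is $y^*\in Y^*\setminus\{O\}$ with $\langle M,y^*\rangle\ge0$.*

*(ii) Every nonzero $y^*$ with $\langle M,y^*\rangle\ge0$ satisfies $\langle y_0,y^*\rangle>0$.*

*(iii) The convex set $\Lambda(M,y_0)=\{y^*\in Y^*\mid\langle M,y^*\rangle\ge0,\ \langle y_0,y^*\rangle=1\}$ is weak\* compact.*

Parts (i) and (ii) are the Hahn–Banach separation theorem and the openness of nonzero functionals. Part (iii) follows from the Banach–Alaoglu theorem: if $V$ is a symmetric neighborhood of $O$ with $y_0+V\subset M$, the members of $\Lambda(M,y_0)$ are bounded by $1$ on $V$.

**LEMMA 2.2** (Erdős and Rado [11]). *Let $k\ge1$ and $N\ge2$. Among more than $k!(N-1)^k$ distinct sets of size $k$, there are $N$ sets whose pairwise intersections all coincide.*

## 3. ALTERNATIVE THEOREMS

Let $Y_1,Y_2$ be linear topological spaces with ordering cones $Y_{1+},Y_{2+}$, where $\operatorname{int}Y_{1+}\ne\emptyset$. The choice $Y_{2+}=\{O\}$ gives equality constraints. Put
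$$Y=Y_1\times Y_2,\qquad Y_+=Y_{1+}\times Y_{2+},\qquad Q=(\operatorname{int}Y_{1+})\times Y_{2+}.$$
Note that $Q+Y_+\subset Q$. For $g:D\to2^{Y_1}$ and $h:D\to2^{Y_2}$, let $F(x)=g(x)\times h(x)$.

**DEFINITION 3.1.** Let $A,B\in L(Y)$. The map $F$ is *$(A,B)$-semiconvexlike* if $AQ+BQ\subset Q$ and there is $u\in\operatorname{int}Y_{1+}$ such that
$$\varepsilon(u,O)+AF(x_1)+BF(x_2)\subset F(D)+Y_+,\qquad\forall x_1,x_2\in D,\ \forall\varepsilon>0.$$

The nearly semiconvexlike maps of [1] are those for which one can take $A=\alpha I$ and $B=(1-\alpha)I$ with $0<\alpha<1$.

We first show, in four lemmas, that admissible pairs have the separation property.

**LEMMA 3.1.** *Suppose that $M\subset Y$ has an interior point and that no nonzero $y^*\in Y^*$ is nonnegative on $M$. Let $v\in Y$. For all sufficiently large $N$, the vector $v$ is a sum of $N$ elements of $M$, at least one of which lies in $\operatorname{int}M$.*

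*Proof.* Take $y_0\in\operatorname{int}M$. By Lemma 2.1(i), $-\varepsilon y_0\in\operatorname{conv}M$ for some $\varepsilon>0$. Hence there is a convex combination $\sum_{i=0}^mt_iy_i=O$ with $y_i\in M$ and $t_0>0$.

Put $n_i=\lfloor Nt_i\rfloor$ for $i\ge1$ and $n_0=N-\sum_{i\ge1}n_i$. Then $n_0\ge Nt_0$, and $|n_i-Nt_i|\le m$ for all $i$. Therefore
$$v_N=\frac1{n_0}\Big(v-\sum_{i=0}^m(n_i-Nt_i)y_i\Big)\longrightarrow O\qquad(N\to\infty).$$
For large $N$ we have $y_0+v_N\in\operatorname{int}M$, and $v=n_0(y_0+v_N)+\sum_{i\ge1}n_iy_i$. □

In the next two lemmas, $(A,B)$ is admissible and we use the notation of Definition 2.2. The way Lemma 2.2 is used to find disjoint sets with equal sums is borrowed from Erdős and Sárközy [12].

**LEMMA 3.2.** *Let $\kappa=2d^2+2$ and $N\ge2$. For all sufficiently large $n$, the set $W_n$ is a disjoint union $P_0\cup P_1\cup\dots\cup P_N$ with*
$$|P_0|<2Nn^{2\kappa},\qquad\sum_{w\in P_1}w=\dots=\sum_{w\in P_N}w.$$

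*Proof.* Write $AE_j=\sum_ia_{ij}E_i$ and $BE_j=\sum_ib_{ij}E_i$ with $a_{ij},b_{ij}\in\mathcal C$. Applying these relations $n$ times to $w=wE_1$, where $w\in W_n$, gives
$$w=\sum_{i=1}^dp_{w,i}(a,b)E_i.$$
Each $p_{w,i}$ is a polynomial of degree $n$ in $2d^2$ commuting variables, with integer coefficients between $0$ and $d^n$.

For $P\subset W_n$, the operator $\sum_{w\in P}w$ is therefore determined by at most $d(n+1)^{2d^2}$ integers between $0$ and $(2d)^n$. Put $k=n^\kappa$. For large $n$, the number of such operators is at most
$$\big((2d)^n+1\big)^{d(n+1)^{2d^2}}\le2^k.$$

Suppose that $P_0\subset W_n$ has at least $2Nk^2$ elements. Then it has at least $(2Nk)^k$ subsets of size $k$. At least $(Nk)^k>k!(N-1)^k$ of these have the same sum. Choose $N$ of them by Lemma 2.2 and remove their common intersection. This leaves $N$ disjoint nonempty subsets of $P_0$ with equal sums.

Start with $P_0=W_n$ and $P_1=\dots=P_N=\emptyset$. As long as $|P_0|\ge2Nk^2$, find $N$ such subsets of $P_0$ and move one into each of $P_1,\dots,P_N$. The process ends with the required partition. □

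The next lemma shows that the contribution of a single word can be spread thinly over all words of the same length. For a finite nonempty set $S\subset Y$, put $[S]=\operatorname{conv}(S\cup-S)$ and
$$\Gamma_n(S)=\Big\{\sum_{w\in W_n}w\,v_w\ \Big|\ v_w\in[S]\Big\}.$$
This set is convex and contains $O$.

**LEMMA 3.3.** *Put $e=c^d$. For every integer $r\ge0$ and every finite nonempty $S\subset Y$, there is a finite nonempty $S'\subset Y$ such that*
$$\binom nr\,w\,e^rv\in\Gamma_n(S'),\qquad\forall n\ge0,\ \forall w\in W_n,\ \forall v\in S.$$

*Proof.* We first show that, for $T\in\{A,B\}$, there are $\gamma_{T,i}\in\mathcal C$ with
$$e=\sum_{i=1}^d\gamma_{T,i}T^i.\tag{3.1}$$
Take $T'\in\mathcal R$ with $TT'=c$, and write $T'E_j=\sum_it_{ij}E_i$ with $t_{ij}\in\mathcal C$. Let $\chi$ be the characteristic polynomial of the matrix $(t_{ij})$ over $\mathcal C$. The Cayley–Hamilton theorem gives $\chi(T')E_1=0$, that is,
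$$T'^d+\beta_1T'^{d-1}+\dots+\beta_d=0,\qquad\beta_i\in\mathcal C.$$
Multiply on the left by $T^d$. Since $T^jT'^j=c^j$, we obtain (3.1) with $\gamma_{T,i}=-\beta_ic^{d-i}$.

We now use induction on $r$. For $r=0$, take $S'=S$. For $r\ge1$, let
$$S_1=\{\gamma_{T,i}\,s\,v\mid T\in\{A,B\},\ 1\le i\le d,\ s\in W_i,\ v\in S\}.$$
Let $S_2$ be the set supplied by the induction hypothesis for $r-1$ and $S_1$, and put $S'=\{dv\mid v\in S_2\}$.

The case $n=0$ is trivial. Let $w=w_1\cdots w_n$, $v\in S$ and $1\le j\le n$. Denote by $T$ the letter different from $w_j$, and put $\pi_j=w_1\cdots w_{j-1}T$. For $1\le i\le d$, the word $T^{i-1}w_j\cdots w_n$ has length $n-j+i$. Split it as $w^{(i)}s^{(i)}$ with $w^{(i)}\in W_{n-j}$ and $s^{(i)}\in W_i$.

The members of $\mathcal C$ commute with all words. Inserting (3.1) in front of $w_j$ therefore gives
$$w\,e^rv=\pi_j\sum_{i=1}^dw^{(i)}e^{r-1}\big(\gamma_{T,i}\,s^{(i)}v\big).$$
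By the induction hypothesis and the convexity of $\Gamma_{n-j}(S_2)$,
$$\binom{n-j}{r-1}w\,e^rv\in\pi_j\,\Gamma_{n-j}(S').\tag{3.2}$$

The right side of (3.2) involves only the words of length $n$ that begin with $\pi_j$. These are the words that first differ from $w$ at position $j$, so different values of $j$ involve disjoint sets of words. Adding (3.2) over $j$ and using $\sum_{j=1}^n\binom{n-j}{r-1}=\binom nr$ completes the induction. □

**LEMMA 3.4.** *Every admissible pair has the separation property.*

*Proof.* Let $M$ be $(A,B)$-convex with nonempty interior, and suppose that no nonzero $y^*$ is nonnegative on $M$. We show that $O\in M$.

*Step 1.* By Lemma 3.1, there are $N=2^m\ge2$ and $y_1,\dots,y_N\in M$ with sum $O$ and with $y_N\in\operatorname{int}M$. Enumerate $W_m=\{s_1,\dots,s_N\}$. Reading indices modulo $N$, put
$$z_i=\sum_{j=1}^Ns_j\,y_{i+j},\qquad i=1,\dots,N.$$
Then $z_1+\dots+z_N=O$.

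By Definition 2.2(b), each $s\in W_m$ has a companion $s'\in\mathcal R$ with $ss'=c^m$, namely the product of the corresponding operators $A',B'$ in reverse order. Given $i$, choose $j$ with $i+j\equiv0\pmod N$. For $q\in Y$, replacing the term $s_jy_N$ of $z_i$ by $s_j(y_N+s_j'q)$ changes $z_i$ into $z_i+c^mq$. By (2.1) and the continuity of the $s_j'$, there is a neighborhood $U$ of $O$ with
$$z_i+c^mU\subset M,\qquad i=1,\dots,N.\tag{3.3}$$

*Step 2.* Put $r=2\kappa+1$. Every power of $c$ has dense range, so there is $v\in Y$ with $z_0:=c^me^rv\in\operatorname{int}M$. After shrinking $U$, (3.3) also holds for $i=0$.

Let $S'$ be given by Lemma 3.3 for $r$ and $S=\{v\}$. Since $[S']$ is compact, there is $\delta_0>0$ such that $\delta[S']\subset U$ whenever $0\le\delta\le\delta_0$. None of these choices depends on $n$.

*Step 3.* Take the partition of Lemma 3.2. Since $r>2\kappa$, we may choose $n$ so large that
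$$\delta:=|P_0|\Big/\binom nr\le\delta_0.$$
By Lemma 3.3 and the convexity of $\Gamma_n(S')$, there are $v_w\in[S']$ with
$$\sum_{w\in P_0}w\,e^rv=\delta\sum_{w\in W_n}w\,v_w.$$
For $w\in P_i$, where $0\le i\le N$, put $m_w=z_i-\delta c^mv_w$. Since $[S']$ is symmetric, $m_w\in M$ by (3.3). Moreover,
$$\sum_{w\in W_n}w\,m_w=\Big(\sum_{w\in P_1}w\Big)\sum_{i=1}^Nz_i+c^m\Big(\sum_{w\in P_0}w\,e^rv-\delta\sum_{w\in W_n}w\,v_w\Big)=O.$$
Hence $O\in M$ by (2.1). □

We now compare the following two systems.

**System 1.** There is $x\in D$ with $-g(x)\cap\operatorname{int}Y_{1+}\ne\emptyset$ and $-h(x)\cap Y_{2+}\ne\emptyset$.

**System 2.** There is $y^*=(y_1^*,y_2^*)\in Y_{1+}^*\times Y_{2+}^*$, $y^*\ne O$, with
$$\langle g(x),y_1^*\rangle+\langle h(x),y_2^*\rangle\ge0,\qquad\forall x\in D.$$

**THEOREM 3.1 (Alternative theorem).** *Let $F$ be $(A,B)$-semiconvexlike for an admissible pair $(A,B)$, and let $\operatorname{int}(F(D)+Y_+)\ne\emptyset$.*

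*(i) A solution of System 2 with $y_1^*\ne O$ rules out a solution of System 1.*

*(ii) If System 1 has no solution, then System 2 has a solution $y^*$ such that $y^*\circ(A+B)=\rho y^*$ for some $\rho\ge0$.*

*Proof.* (i) A solution $x$ of System 1 gives a point $y\in F(x)\cap(-Q)$. Lemma 2.1(ii), applied to $Y_{1+}$, yields $\langle y,y^*\rangle<0$. This contradicts System 2.

(ii) Put $M=F(D)+Q$ and $\bar u=(u,O)$. Since System 1 has no solution, $O\notin M$. The set $M$ contains the nonempty open set $\operatorname{int}(F(D)+Y_+)+\bar u$.

Let $p_1,p_2\in F(D)$ and $q_1,q_2\in Q$. Then $q=Aq_1+Bq_2\in Q$, so $q-\varepsilon\bar u\in Q$ for some $\varepsilon>0$. Consequently
$$A(p_1+q_1)+B(p_2+q_2)=(\varepsilon\bar u+Ap_1+Bp_2)+(q-\varepsilon\bar u)\in F(D)+Y_++Q\subset M.$$
Thus $M$ is $(A,B)$-convex.

Fix $y_0\in\operatorname{int}M$. By Lemmas 3.4 and 2.1, the set $\Lambda=\Lambda(M,y_0)$ is nonempty, convex and weak\* compact. To find an eigenvector in it, we use the classical fixed point proof of Krein's theorem (see [13]). The operator $C=A+B$ maps $M$ into $M$, so
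$$y^*\longmapsto\frac{y^*+y^*\circ C}{1+\langle Cy_0,y^*\rangle}$$
is a weak\* continuous map of $\Lambda$ into itself. By the Schauder–Tychonoff theorem [10, Theorem 5.28], a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point $y^*$ satisfies $y^*\circ C=\rho y^*$ with $\rho=\langle Cy_0,y^*\rangle\ge0$.

Finally, for $p\in F(D)$, $q\in Y_+$, $t\ge0$ and $\varepsilon>0$, we have
$$\langle p+tq+\varepsilon\bar u,y^*\rangle\ge0.\tag{3.4}$$
Letting $t\to\infty$ shows that $y^*\in Y_{1+}^*\times Y_{2+}^*$. Taking $t=0$ and $\varepsilon\to0$ shows that $\langle F(D),y^*\rangle\ge0$. □

**Remark 3.1.** (1) For $A=\alpha I$ and $B=(1-\alpha)I$, we recover Theorem 3.1 of [1].

(2) Neither system changes if $F$ is replaced by $\hat F(x,t)=tF(x)$ on $\hat D=D\times(0,\infty)$, so it is enough to check the hypotheses for $\hat F$. Suppose, for example, that $Y_2=\{O\}$ and that $\operatorname{cl}\operatorname{cone}(F(D)+Y_+)$ is convex. A midpoint $p$ of two points of $\hat F(\hat D)$ then lies in the closure of $\hat F(\hat D)+Y_+$, so its neighborhood $p+\varepsilon\bar u-Y_+$ meets that set. Hence $\hat F$ is $(\frac12I,\frac12I)$-semiconvexlike, and the alternative theorem of [4] is also included.

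(3) Admissibility was used only through Lemma 3.4. Theorem 3.1 therefore holds for every pair with the separation property.

For commuting operators, this property can be characterized completely.

**THEOREM 3.2.** *Let $X$ be a linear topological space, and let $A,B\in L(X)$ commute. The pair $(A,B)$ has the separation property if and only if both subspaces*
$$X_A=\{y\mid A^ny\in BX\text{ for some }n\ge0\},\qquad X_B=\{y\mid B^ny\in AX\text{ for some }n\ge0\}$$
*are dense in $X$.*

*Proof. Sufficiency.* Let $M$ be $(A,B)$-convex with nonempty interior, and suppose that no nonzero member of $X^*$ is nonnegative on $M$. Take $y\in M\cap X_A$, with $A^my\in BX$. Then $(A+B)^my\in M\cap BX$, so $Bp\in M$ for some $p\in X$. Similarly, $Aq\in M$ for some $q\in X$.

For $0<k<n$, exactly $\binom nk\ge n$ words of $W_n$ contain the letter $B$ precisely $k$ times, and each has product $A^{n-k}B^k$. For large $n\ge3$, Lemma 3.1 lets us assign points $m_w\in M$ to these words so that their sum is $-Ap$ for $k=1$, is $-Bq$ for $k=n-1$, and is $O$ for $1<k<n-1$. Assign $Bp$ to the word $A^n$ and $Aq$ to the word $B^n$. By (2.1), $M$ contains
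$$A^nBp-A^{n-1}BAp-AB^{n-1}Bq+B^nAq=O.$$

*Necessity.* Suppose, say, that $X_A$ is not dense, and put $M=X\setminus X_A$. We have $BX\subset X_A$, and $Ay\in X_A$ implies $y\in X_A$. Hence $M$ is $(A,B)$-convex. It has nonempty interior, omits $O$, and satisfies $M=-M$. A linear functional that is nonnegative on $M$ vanishes on $M$, and so is zero. □

**COROLLARY 3.1.** *The pair $(A,I-A)$ has the separation property if and only if $A$ and $I-A$ have dense ranges, that is, if and only if it is admissible.*

*Proof.* With $B=I-A$, we have $A^ny-y\in BX$ for all $n$ and $y$. Hence $X_A=BX$, and likewise $X_B=AX$. The last equivalence follows from Remark 2.1(1) and Definition 2.2(b). □

For noncommuting operators, even invertibility is not enough.

**EXAMPLE 3.1.** On $X=\ell^2(\mathbb Z)$, define bounded invertible operators by
$$(Ay)_0=2y_0,\qquad(Ay)_k=\tfrac12y_k\ \ (k\ne0),\qquad(By)_k=\tfrac12y_{k+1}.$$
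The set $M=\{y\mid|y_0|>1,\ \sup_{k\ge1}|y_k|<1\}$ is nonempty, open and symmetric, and it omits $O$. For $y,y'\in M$, we have $|2y_0+\frac12y_1'|>1$ and $\sup_{k\ge1}\frac12|y_k+y'_{k+1}|<1$. Thus $M$ is $(A,B)$-convex, and the separation property fails.

**Remark 3.2.** The symmetric sets $M$ in Example 3.1 and in the necessity part of Theorem 3.2 also give counterexamples to the alternative itself. Take $Y_1=\mathbb R$, $Y_{1+}=\mathbb R_+$, $Y_2=X$, $Y_{2+}=\{O\}$, $D=M$, $g(x)=\{-1\}$ and $h(x)=\{x\}$. Then $F$ is semiconvexlike for the weights $\operatorname{diag}(\frac12,A)$ and $\operatorname{diag}(\frac12,B)$, and $F(D)+Y_+$ has nonempty interior. Neither system has a solution.

The last result of this section is a partial converse of Theorem 3.1. Its regularity assumption holds automatically when $Y_2=\{O\}$.

**THEOREM 3.3.** *Suppose that $F(D)$ is bounded and that $(z,O)\in\operatorname{int}(F(D)+Y_+)$ for some $z\in Y_1$. Fix $u\in\operatorname{int}Y_{1+}$ and put $\bar u=(u,O)$. The following are equivalent.*

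*(i) System 2 has a solution.*

*(ii) System 1 has no solution, and for each $\delta>0$ the map $F+\delta\bar u$ is $(A,B)$-semiconvexlike for some admissible pair, which may depend on $\delta$.*

*Proof.* (i)⇒(ii). Let $y^*$ solve System 2. Lemma 2.1(ii) gives $\langle z,y_1^*\rangle>0$, so $y_1^*\ne O$. System 1 has no solution by the proof of Theorem 3.1(i), which uses no convexity. Normalize $y^*$ so that $\langle\bar u,y^*\rangle=1$.

Put $G=F(D)+\delta\bar u$, so that $\langle G,y^*\rangle\ge\delta$. Choose $\mu>0$ with $\mu u-z-\delta u\in Y_{1+}$. Then $\mu\bar u+V\subset G+Y_+$ for some neighborhood $V$ of $O$. Since $G$ is bounded, there is $\theta>0$ with $\theta(G+G)\subset V$. Define
$$Ay=By=\theta y+\frac{\mu}{2\delta}\langle y,y^*\rangle\bar u.$$
This operator is invertible, because $\theta>0$ and $\theta+\mu/(2\delta)>0$. Hence the pair is admissible. Clearly $AQ+BQ\subset Q$. For $p_1,p_2\in G$, there is $t\ge\mu$ with
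$$Ap_1+Bp_2=\theta(p_1+p_2)+t\bar u\in G+Y_+.$$
Thus $F+\delta\bar u$ is $(A,B)$-semiconvexlike.

(ii)⇒(i). Fix $y_0\in\operatorname{int}(F(D)+\bar u+Y_+)$. For $0<\delta\le1$, System 1 for $F+\delta\bar u$ has no solution. By Theorem 3.1 and Lemma 2.1, the sets $\Lambda(F(D)+\delta\bar u+Y_+,y_0)$ are nonempty and weak\* compact. They shrink as $\delta\downarrow0$, so they have a common element. This element satisfies (3.4) and therefore solves System 2. □

## 4. OPTIMALITY CONDITIONS

Let $Z$ be a linear topological space whose ordering cone $Z_+$ has nonempty interior, and let $f:D\to2^Z$. We study the problem
$$\text{(P)}\qquad\min f(x)\quad\text{s.t.}\quad-g(x)\cap Y_{1+}\ne\emptyset,\quad-h(x)\cap Y_{2+}\ne\emptyset.$$
Denote its feasible set by $K$.

**DEFINITION 4.1.** Let $x_0\in K$ and $y_0\in f(x_0)$. The pair $(x_0,y_0)$ is *weakly efficient* if $(y_0-f(K))\cap\operatorname{int}Z_+=\emptyset$.

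Put $H(x)=(f(x)-y_0)\times g(x)\times h(x)$. Definition 3.1 applies to $H$ with $Z\times Y_1$ in place of $Y_1$.

**THEOREM 4.1.** *Assume that:*

*(i) $(x_0,y_0)$ is a weakly efficient pair of (P);*

*(ii) $H$ is $(A,B)$-semiconvexlike for an admissible pair in $L(Z\times Y)$;*

*(iii) $H(D)+Z_+\times Y_+$ has an interior point.*

*Then there are a nonzero $\xi=(z^*,y_1^*,y_2^*)\in Z_+^*\times Y_{1+}^*\times Y_{2+}^*$ and $\rho\ge0$ such that $\xi\circ(A+B)=\rho\xi$ and*
$$\min\bigcup_{x\in D}\big(\langle f(x),z^*\rangle+\langle g(x),y_1^*\rangle+\langle h(x),y_2^*\rangle\big)=\langle y_0,z^*\rangle,\tag{4.1}$$
$$\min\langle g(x_0),y_1^*\rangle=\min\langle h(x_0),y_2^*\rangle=0.\tag{4.2}$$
*Moreover, $z^*\ne O$ if, in addition,*

*(iv) the convex cone generated by $F(D)+Y_+$ is dense in $Y$.*

*Proof.* A solution $x$ of System 1 for $H$ would be feasible and would satisfy $(y_0-f(x))\cap\operatorname{int}Z_+\ne\emptyset$, contrary to (i). Theorem 3.1 therefore provides $\xi$ and $\rho$ with
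$$\langle f(x),z^*\rangle+\langle g(x),y_1^*\rangle+\langle h(x),y_2^*\rangle\ge\langle y_0,z^*\rangle,\qquad\forall x\in D.\tag{4.3}$$
Taking $x=x_0$ and the point $y_0\in f(x_0)$, we get
$$\langle p,y_1^*\rangle+\langle q,y_2^*\rangle\ge0,\qquad\forall p\in g(x_0),\ \forall q\in h(x_0).\tag{4.4}$$

Choose $p_0\in g(x_0)\cap(-Y_{1+})$ and $q_0\in h(x_0)\cap(-Y_{2+})$. The numbers $\langle p_0,y_1^*\rangle$ and $\langle q_0,y_2^*\rangle$ are nonpositive, so both vanish by (4.4). Equality therefore holds in (4.3) at $(y_0,p_0,q_0)$, which proves (4.1). Setting first $q=q_0$ and then $p=p_0$ in (4.4) proves (4.2).

If $z^*=O$, then (4.3) shows that $(y_1^*,y_2^*)$ is nonnegative on $F(D)+Y_+$. Under (iv) it is nonnegative on all of $Y$, so $\xi=O$, a contradiction. □

Theorem 4.1 of [1] is a special case. Near semiconvexlikeness is preserved by translations, so it gives (ii). The assumption made there, that $(f,g,h)(D)+Z_+\times Y_+$ has an interior point of the form $(z_0,O,O)$, gives both (iii) and (iv).

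**COROLLARY 4.1.** *Let $x_0\in K$ and $y_0\in f(x_0)$, and assume (ii)–(iv) of Theorem 4.1. Then $(x_0,y_0)$ is weakly efficient if and only if (4.1) holds for some $(z^*,y_1^*,y_2^*)\in Z_+^*\times Y_{1+}^*\times Y_{2+}^*$ with $z^*\ne O$.*

*Proof.* Necessity is Theorem 4.1. Conversely, (4.1) implies $\langle f(K),z^*\rangle\ge\langle y_0,z^*\rangle$. Since $z^*$ is positive on $\operatorname{int}Z_+$, the pair is weakly efficient. □

The first example below lies outside the classes of [1, 3, 4, 5]. The second shows how noncommuting weights arise.

**EXAMPLE 4.1.** Let $D=\mathbb R^3$, $Z=Y_1=\mathbb R$ with the usual order, $Y_2=\mathbb R^2$ and $Y_{2+}=\{O\}$. Put $\varphi(a,b)=(\sqrt{|a|}+\sqrt{|b|})^2$. For $x=(a,b,t)$, let
$$f(x)=\varphi(a,b)-3a+t^2,\qquad g(x)=-1,\qquad h(x)=(a,b).$$
The pair $x_0=O$, $y_0=0$ is weakly efficient, and (iii) and (iv) hold.

Since $|a|+|b|\le\varphi(a,b)\le2(|a|+|b|)$, we have
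$$\varphi\Big(\frac{a+a'}2,\frac{b+b'}2\Big)\le\varphi(a,b)+\varphi(a',b').$$
Hence (ii) holds with the invertible weights
$$A(z,p,a,b)=B(z,p,a,b)=\big(z+\tfrac32a,\ \tfrac12p,\ \tfrac12a,\ \tfrac12b\big).$$
The conclusion of Theorem 4.1 is realized by $\xi=(1,0,3,0)$ and $\rho=2$.

The cone generated by $H(D)+Z_+\times Y_+$ is the closed set $\{(z,p,a,b)\mid z\ge\varphi(a,b)-3a\}$. It contains $(-2,0,1,0)$ and $(1,0,0,1)$ but not their midpoint. Thus $H$ satisfies none of the convexity conditions of [1, 3, 4, 5].

**EXAMPLE 4.2.** Let $\Omega$ be a nonempty set, $X$ a linear topological space, and $(f_0,g_0,h_0):\Omega\to Z\times Y_1\times X$ an arbitrary map. Let $D$ consist of the step functions $x:[0,1)\to\Omega$ with dyadic break points. Take $Y_2=X^{k+1}$, $Y_{2+}=\{O\}$, and
$$f(x)=\int_0^1f_0(x(t))\,dt,\qquad g(x)=\int_0^1g_0(x(t))\,dt,\qquad h(x)_j=\int_0^1t^jh_0(x(t))\,dt\quad(0\le j\le k).$$
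All these integrals are finite sums.

Given $x_1,x_2\in D$, let $x_3(t)=x_1(2t)$ for $t<\frac12$ and $x_3(t)=x_2(2t-1)$ otherwise. Then $f(x_3)$ and $g(x_3)$ are the averages of the values at $x_1$ and $x_2$, while
$$h(x_3)_j=2^{-j-1}h(x_1)_j+2^{-j-1}\sum_{i=0}^j\binom ji\,h(x_2)_i.$$
The two matrices in this formula are invertible, and they do not commute when $k\ge1$. By Remark 2.1, hypothesis (ii) holds for every $y_0$, with no assumption on $f_0,g_0,h_0$.

If (i), (iii) and (iv) also hold, then $z^*\ne O$ forces $\rho=1$. On $Y_2$, the matrix $A+B$ is lower triangular with diagonal entries $2^{-j}$. The equation $\xi\circ(A+B)=\xi$ then shows, successively for $j=k,\dots,1$, that the multiplier of the $j$-th moment constraint is zero.
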